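\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}
\newtheorem{example}[thm]{Example}

\renewcommand\>{\rangle}
\newcommand\<{\langle}
\newcommand\EE{\mathbb{E}}
\newcommand\GG{\mathbb{G}}
\newcommand\RR{\mathbb{R}}
\newcommand\ZZ{\mathbb{Z}}
\newcommand\MM{\mathcal{M}}
\newcommand\cL{\mathcal{L}}
\newcommand\cW{\mathcal{W}}
\newcommand\bP{\mathbf{P}}
\newcommand\dd{\mathbf{d}}
\newcommand\ve{\varepsilon}
\newcommand\bmu{{\bar\mu}}
\DeclareMathOperator*\argmin{argmin}
\DeclareMathOperator\CAT{CAT}
\DeclareMathOperator\tr{tr}
\DeclareMathOperator\diag{diag}

\begin{document}

\title[A Berry--Esseen theorem for Fr\'echet means]%
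{A Berry--Esseen theorem for Fr\'echet means on finite-dimensional
Hadamard spaces and small $\CAT(\kappa)$ balls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $\MM$ be a complete separable $\CAT(\kappa)$ space of dimension at
most~$d$ and diameter at most~$D$, where $\kappa D^2\leq1$.  For every
probability measure on~$\MM$, the Fr\'echet mean of $n$ samples is
within Wasserstein distance $CDd^3(\log n)^4/n$ of the minimizer, over
a suitable finite set, of a Gaussian perturbation of the Fr\'echet
function.  The constant~$C$ is universal.  If $\MM$ has polynomial
covering numbers, the minimum can be taken over all of~$\MM$, at the
cost of a term involving the covering exponent, and the rate in~$n$ is
optimal up to logarithms.  Perturbing instead by the Gaussian tangent
field at the population mean gives the rate $n^{-2/3}$ up to
logarithms.  For $d\geq3$ this exponent cannot be improved uniformly
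over spaces and measures.
\end{abstract}

\maketitle
\tableofcontents

\section*{Introduction}

\noindent
The Berry--Esseen theorem says how quickly the central limit theorem
(CLT) takes effect.  In its Wasserstein form, it couples the average
of $n$ bounded i.i.d.\ real samples with a Gaussian so that the two
differ by $O(1/n)$ on average, although each fluctuates on the
scale~$n^{-1/2}$.  On a metric space $(\MM,\dd)$ the role of the mean
of~$\mu$ passes to the minimizer~$\bmu$ of the \emph{Fr\'echet
function}
\begin{equation}\label{eq:F}
  F(p)=\frac12\int_\MM\dd(x,p)^2\,\mu(dx),
\end{equation}
and that of the average passes to the minimizer~$\bmu_n$ of the
corresponding function~$F_n$ for the empirical measure.

Limit laws for~$\bmu_n$ are known on manifolds~\cite{BP05}, on open
books, planar cones, and orthant spaces \cite{HHL13,HMMN15,BL18}, and,
under hypotheses on the measure, on smoothly stratified
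$\CAT(\kappa)$ spaces~\cite{MMTb}.  The last result rests on the CLT
for random tangent fields of Mattingly, Miller, and Tran~\cite{MMTa}
(see also \cite[Theorem~6.1]{LTH23}), and the Introduction
to~\cite{MMTb} names quantitative bounds as a next step toward
inference.  Recent quantitative work bounds the distance
$\dd(\bmu_n,\bmu)$ \cite{BS25,Sch26,BBS26} or gives precise
asymptotics for stickiness in tree space~\cite{Jaf26}.  The goal here
is to approximate the whole law of~$\bmu_n$ at the classical rate, up
to logarithms, with no stratification of the space and no regularity
of the measure.

Such a bound cannot compare $\bmu_n$ with its limit law.  On a tripod,
a mean at distance $n^{-1/2}$ from the vertex has a normal limit law,
and yet $\bmu_n$ can sit at the vertex with probability bounded away
from~$0$.  The linear setting suggests a better comparison.  When
$\MM=\RR^d$, the field $\sqrt n\,(F_n-F)$ equals
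$p\mapsto-p\cdot\sqrt n\,(\bmu_n-\bmu)$ up to an additive constant.
The centered Gaussian field~$Z$ with the same covariance is therefore
$p\mapsto-p\cdot N$ up to a constant, where $N$ is normal with the
covariance of~$\mu$.  Hence
\begin{equation}\label{eq:Y}
  Y_n=\argmin_p\bigl(F(p)+n^{-1/2}Z(p)\bigr)
\end{equation}
is the usual normal approximation $\bmu+n^{-1/2}N$.
Formula~\eqref{eq:Y} needs no linear structure.  The main result,
Theorem~\ref{t:BE}, is that on a complete separable $\CAT(\kappa)$
space of dimension at most~$d$ and diameter at most~$D$, with
$\kappa D^2\leq1$, the Wasserstein distance between the two laws
satisfies
\begin{equation}\label{eq:main}
  \cW(\bmu_n,Y_n)\leq CD\,\frac{d^3\log^4n}{n}.
\end{equation}
In this generality the minimum in~\eqref{eq:Y} is taken over a finite
set depending on $\mu$ and~$n$; some restriction is necessary
(Example~\ref{e:bipartite}).  When covering numbers grow polynomially,
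as on finite polyhedral complexes, the minimum can be taken over all
of~$\MM$, and the covering exponent enters through one additional term
of order $(\log n)/n$.  Unbounded measures on Hadamard spaces with a
moment of order $q>2$ are treated by truncation
(Corollary~\ref{c:moments}).

The derivative of~$Z$ at~$\bmu$ is the negative of the Gaussian
tangent field~$G$ of~\cite{MMTa}.  Replacing $Z$ by this derivative
gives
\begin{equation}\label{eq:T}
  T_n=\argmin_p\bigl(F(p)-n^{-1/2}G(\log_\bmu p)\bigr),
\end{equation}
a Gaussian form of the variational problem that motivates~\cite{MMTa}.
Under the same hypotheses, Theorem~\ref{t:tangent} shows that $T_n$
approximates~$\bmu_n$ to order $n^{-2/3}$ up to logarithms, and
Proposition~\ref{p:sharp} shows that no better exponent holds
uniformly once $d\geq3$.  On a Euclidean cone such as tree space,
however, the tangent field at the apex carries all of~$Z$, so it
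attains the faster rate wherever the mean lies
(Corollary~\ref{c:cone}).

The proof does not couple the empirical and Gaussian fields, which can
be far apart already in dimension~$2$.  It shows instead that a mean
depends on very few values of the field.  By Helly's theorem, the
squared distance functions span, up to a small error, only $d$
directions over any convex set where a Fr\'echet function is nearly
constant.  Reading $d$ values of the field, even with added noise,
then halves the size of a region known to contain the minimizer.
After about $\log n$ rounds the minimizer is located to order $1/n$ up
to logarithms.  Which values are read depends on the earlier readings,
so the remaining ingredient is a Gaussian comparison for adaptively
chosen readings (Theorem~\ref{t:probe}).

Several of these ideas have precedents.  Optimizers of Gaussian
processes approximate general $M$-estimators in~\cite{IO21}.
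Berry--Esseen bounds for Euclidean $M$-estimators under regularity
conditions appear in \cite{BBG97,SZ22}, and a nearly root-$n$
approximation for regression quantiles in~\cite{Por12}.  Adaptive
noisy queries come from adaptive data analysis and statistical query
optimization \cite{DFH15,FGV17}.  The proof of Theorem~\ref{t:probe}
is Lindeberg's replacement method, smoothed by the Gaussian summands
already inserted, as in~\cite{Bol82}.

\numberwithin{equation}{section}

\section{Prerequisites}\label{s:prereqs}

\noindent
Background on $\CAT(\kappa)$ spaces can be found in~\cite{BH99}.
Tangent cones, the logarithm map~$\log_o$, and the angular pairing
$\<V,W\>_o=\|V\|\|W\|\cos\angle(V,W)$ are as in
\cite[Section~1]{MMTa}.  Throughout, $n\geq3$, and $C$ denotes a
universal constant that may change from line to line.  For
$\MM$-valued random variables, $\cW(X,X')$ is the infimum of
$\EE\,\dd(X,X')$ over all couplings of their laws.  By duality it is
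the supremum of $\EE\varphi(X)-\EE\varphi(X')$ over $1$-Lipschitz
functions~$\varphi$.

\begin{defn}\label{d:domain}
For an integer $d\geq1$, a \emph{$(d,D)$-domain} is a complete
separable $\CAT(\kappa)$ space of diameter at most~$D$, with
$\kappa D^2\leq1$, whose compact subsets have covering dimension at
most~$d$.
\end{defn}

This notion of dimension agrees with Kleiner's geometric
dimension~\cite{Kle99}.  Any closed ball of radius $D/2$ in a complete
separable $\CAT(\kappa)$ space of dimension at most~$d$ is an example,
provided $\kappa D^2\leq1$.  For Hadamard spaces, where $\kappa=0$,
the radius is arbitrary.  Local compactness is not required.

\begin{lemma}\label{l:basic}
On a $(d,1)$-domain, let $f_x(p)=\frac12\dd(x,p)^2$.
\begin{enumerate}
\item The function $f_x$ is $1$-Lipschitz, with values in
$[0,\frac12]$.
\item It is \emph{strongly convex}: along each geodesic
$\gamma\colon[0,1]\to\MM$,
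$$
  f_x(\gamma_t)\leq(1-t)f_x(\gamma_0)+tf_x(\gamma_1)
  -\tfrac14t(1-t)\,\dd(\gamma_0,\gamma_1)^2.
$$
\item If $\gamma_0=o$ and $\gamma_1=p$, then $f_x\circ\gamma$ has
derivative $-\<\log_ox,\log_op\>_o$ at~$0$.  Consequently
$f_x(p)-f_x(o)+\<\log_ox,\log_op\>_o\geq0$.
\item The function $p\mapsto\<\log_ox,\log_op\>_o$ is $2$-Lipschitz.
\end{enumerate}
\end{lemma}
\begin{proof}
Part~(1) is immediate.  The space is $\CAT(1)$.  On the unit sphere
the Hessian of half the squared distance is at least $\cot1>\frac12$
within distance~$1$, so (2) follows by comparison.  Part~(3) is the
first variation formula \cite[Corollary~II.3.6]{BH99} together with
convexity.  For~(4), angle comparison makes $\log_o$ Lipschitz with
constant $1/\sin1<2$, and the triangle inequality for angles makes
$V\mapsto\<X,V\>_o$ Lipschitz with constant~$\|X\|$.
\end{proof}

Strong convexity passes to averages and finite maxima.  A bounded
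continuous strongly convex function~$g$ has a unique minimizer~$q$ on
any nonempty closed convex set, and every $p$ in that set satisfies
\begin{equation}\label{eq:growth}
  g(p)\geq g(q)+\tfrac14\dd(p,q)^2.
\end{equation}
The dimension enters only through the following result.

\begin{lemma}[{Helly's theorem \cite[Theorem~1.1]{Iva14}}]\label{l:helly}
Finitely many convex subsets of a $(d,D)$-domain have a common point
if every subfamily with at most $d+1$ members does.
\end{lemma}

\begin{defn}\label{d:entropy}
A compact subset~$K$ of a $(d,D)$-domain has \emph{entropy at
most}~$H$, where $H\geq1$, if for each $\ve\in(0,D]$ it can be covered
by $(2D/\ve)^H$ balls of radius~$\ve$.
\end{defn}

A finite set~$K$ has entropy at most $1+\log_2|K|$.  Finite polyhedral
complexes have finite entropy.  So do compact subsets of locally
compact, geodesically complete $\CAT(\kappa)$ spaces, because such
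spaces are locally doubling~\cite{LN19}.

\section{Gaussian Fr\'echet fields}\label{s:fields}

\noindent
Fix a Borel probability measure~$\mu$ on a $(d,D)$-domain~$\MM$, with
Fr\'echet function~$F$ and mean~$\bmu$.  Let $x_1,\dots,x_n$ be
independent samples from~$\mu$, and let $\bmu_n$ minimize
$F_n=\frac1n\sum_if_{x_i}$ on~$\MM$.  Write $(\cdot,\cdot)_\mu$ for
the inner product of~$L^2(\mu)$, write $\|\cdot\|_1$ and $\|\cdot\|_2$
for the norms of $L^1(\mu)$ and $L^2(\mu)$, and write
$\|\cdot\|_\infty$ for the supremum norm on~$\MM$.  Let $\GG$ be the
centered Gaussian process on $L^2(\mu)$ with
$\EE\,\GG(h)\GG(h')=(h,h')_\mu$.

\begin{defn}[Gaussian Fr\'echet field]\label{d:field}
For $p\in\MM$ let $\Phi(p)$ be the centered function
$x\mapsto f_x(p)-F(p)$.  The \emph{Gaussian Fr\'echet field} of~$\mu$
is $Z(p)=\GG(\Phi(p))$.
\end{defn}

\begin{defn}[{Gaussian tangent field \cite[Section~2]{MMTa}}]\label{d:tangent}
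For $o\in\MM$ and $V\in T_o\MM$, set
$$
  m(V)=\int_\MM\<\log_ox,V\>_o\,\mu(dx)
  \quad\text{and}\quad
  \tau(x,V)=\<\log_ox,V\>_o-m(V).
$$
The \emph{Gaussian tangent field} of~$\mu$ at~$o$ is
$G(V)=\GG(\tau(\cdot,V))$.
\end{defn}

\begin{remark}
By Lemma~\ref{l:basic}(3) and dominated convergence, $-G(\log_op)$ is
the mean-square derivative of~$Z$ at~$o$ along the geodesic to~$p$.
Both $Z$ and $G\circ\log_o$ are Lipschitz in mean square.  Dudley's
theorem therefore gives them continuous versions on any set of finite
entropy, and these versions are always used.
\end{remark}

\begin{defn}\label{d:means}
Let $K\subseteq\MM$ be nonempty and compact, with finite entropy.  A
\emph{Gaussian mean} on~$K$ is a measurable choice~$Y_n$ of minimizer
of $F+n^{-1/2}Z$ over~$K$.  A \emph{tangential Gaussian mean} on~$K$
is a measurable choice~$T_n$ of minimizer of
$F-n^{-1/2}G\circ\log_\bmu$ over~$K$, where $G$ is the Gaussian
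tangent field at~$\bmu$.
\end{defn}

Such choices exist by the measurable maximum theorem.  The results
below hold for every choice.

\section{Adaptive readings of random fields}\label{s:probe}

\noindent
This section involves no geometry.  Its fields have a finite index set
$\{1,\dots,N\}$, and the estimates do not depend on~$N$.

\subsection{A Gaussian comparison theorem}

\begin{defn}\label{d:probe}
A \emph{probe} of length~$k$ with noise at least $s>0$ consists of
numbers $s_1,\dots,s_k\geq s$ and measurable maps
$a_l\colon\RR^{l-1}\to\{1,\dots,N\}$ for $1\leq l\leq k$.  Its
\emph{transcript} on a random input $u\in\RR^N$ is the vector
$y\in\RR^k$ defined by
$$
  y_l=u_{a_l(y_1,\dots,y_{l-1})}+s_l\xi_l,
$$
where the $\xi_l$ are independent standard normals, independent
of~$u$.
\end{defn}

\begin{theorem}\label{t:probe}
Let $U_1,\dots,U_n$ be i.i.d.\ centered random vectors in $[-1,1]^N$
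with covariance~$\Gamma$, and let $g$ be a centered Gaussian vector
with covariance~$\Gamma$.  For any probe of length~$k$ with noise at
least~$s$, the laws of the transcripts on the inputs
$\frac1n\sum_iU_i$ and $n^{-1/2}g$ differ in total variation by at
most
$$
  C\,\frac{k^{3/2}\log n}{ns}.
$$
\end{theorem}

The proof needs derivative bounds.  For $t\geq0$ and $v\in\RR^N$, let
$\bP_{t,v}$ and $\EE_{t,v}$ refer to the transcript on the input
$v+\sqrt t\,g$.  For $y\in\RR^k$, let $S_y$ be the $k\times N$ matrix
whose row~$l$ selects coordinate $a_l(y_1,\dots,y_{l-1})$.  For
$z\in\RR^N$ put
$$
  \Sigma_y=\diag(s_1^2,\dots,s_k^2)+tS_y\Gamma S_y^\top
  \quad\text{and}\quad
  A_z(y)=(S_yz)^\top\Sigma_y^{-1}S_yz.
$$
These depend on~$t$ but not on~$v$.

\begin{lemma}\label{l:derivatives}
Fix a measurable $\psi\colon\RR^k\to[0,1]$ and set
$Q_t(v)=\EE_{t,v}\psi$.  Then $Q_t$ is smooth with bounded
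derivatives of every order, and its directional derivatives satisfy
\begin{equation}\label{eq:deriv}
  |\partial_z^rQ_t(v)|\leq C\,\EE_{t,v}A_z^{r/2}
  \quad\text{for }r=3,4.
\end{equation}
If $A_z\leq1$ everywhere, then also
\begin{equation}\label{eq:gronwall}
  \EE_{t,v+\theta z}A_z\leq e\,\EE_{t,v}A_z
  \quad\text{for }0\leq\theta\leq1.
\end{equation}
\end{lemma}
\begin{proof}
Given the input~$u$, the density of the transcript at~$y$ is the value
at~$y$ of the normal density with mean $S_yu$ and covariance
$\diag(s_l^2)$.  Hold $y$ fixed and integrate over~$g$.  The density
of $\bP_{t,v}$ at~$y$ is thus the value at~$y$ of the normal density
with mean $S_yv$ and covariance~$\Sigma_y$.  It follows that
\begin{equation}\label{eq:LR}
  \frac{d\bP_{t,v+\theta z}}{d\bP_{t,v}}
  =\exp\bigl(\theta B_z-\tfrac12\theta^2A_z\bigr),
  \quad\text{where }B_z=(S_yz)^\top\Sigma_y^{-1}(y-S_yv).
\end{equation}
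Only finitely many matrices $S_y$ occur.  This justifies
differentiation under the integral and gives bounded derivatives.

Take the Cholesky factorization $\Sigma_y=L_yL_y^\top$, with $L_y$
lower triangular.  The first $l$ rows of $S_y$, $L_y$, and $L_y^{-1}$
depend only on $y_1,\dots,y_{l-1}$.  Put $\zeta=L_y^{-1}(y-S_yv)$.
The density above factors as $\prod_l\phi(\zeta_l)/(L_y)_{ll}$, where
$\phi$ is the standard normal density.  Hence under $\bP_{t,v}$ each
$\zeta_l$ is standard normal given $y_1,\dots,y_{l-1}$.  The vector
$b=L_y^{-1}S_yz$ is predictable, and
$$
  B_z=\sum_lb_l\zeta_l
  \quad\text{and}\quad
  A_z=\sum_lb_l^2.
$$
So $B_z$ can be realized as a Brownian stochastic integral with
quadratic variation~$A_z$.  Therefore $\EE_{t,v}B_z^2=\EE_{t,v}A_z$,
and the Burkholder--Davis--Gundy inequality gives
$\EE_{t,v}|B_z|^r\leq C\,\EE_{t,v}A_z^{r/2}$ for $r=3,4$.

The third and fourth derivatives of~\eqref{eq:LR} at $\theta=0$ are
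$B_z^3-3A_zB_z$ and $B_z^4-6A_zB_z^2+3A_z^2$, so \eqref{eq:deriv}
follows from H\"older's inequality.  If $A_z\leq1$, then for every~$v$
$$
  |\partial_z\EE_{t,v}A_z|=|\EE_{t,v}A_zB_z|
  \leq(\EE_{t,v}A_z^2)^{1/2}(\EE_{t,v}A_z)^{1/2}\leq\EE_{t,v}A_z,
$$
and Gr\"onwall's inequality gives~\eqref{eq:gronwall}.
\end{proof}

\subsection{Replacement: proof of Theorem~\ref{t:probe}}

\begin{proof}[Proof of Theorem~\ref{t:probe}]
Let $\alpha=k/(ns)^2$.  The claim is trivial if $\alpha>1$, so assume
$\alpha\leq1$.  Set $\alpha_0=\alpha$ and $\alpha_i=\min(\alpha,k/i)$
for $i\geq1$.  Let $U$ be distributed as~$U_1$.  The matrix $\Sigma_y$
dominates both $s^2I$ and $tS_y\Gamma S_y^\top$.  Hence for all~$y$
and all $t\geq i/n^2$,
\begin{equation}\label{eq:leverage}
\begin{gathered}
  A_{U/n}(y)\leq\alpha,\\
  \EE_UA_{U/n}(y)=\EE_gA_{g/n}(y)
  =n^{-2}\tr\bigl(\Sigma_y^{-1}S_y\Gamma S_y^\top\bigr)\leq\alpha_i.
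\end{gathered}
\end{equation}
Here $\EE_U$ and $\EE_g$ average over the direction only, with $y$
held fixed.

Fix $\psi$ as in Lemma~\ref{l:derivatives}, let
$\cL=\sum_{a,b}\Gamma_{ab}\partial_a\partial_b$, and put $t_i=i/n^2$.
By \eqref{eq:deriv}, \eqref{eq:gronwall}, and the first line
of~\eqref{eq:leverage},
$$
  \sup_{0\leq\theta\leq1}\bigl|\partial^3_{U/n}Q_{t_i}(v+\theta U/n)\bigr|
  \leq C\sqrt\alpha\,\EE_{t_i,v}A_{U/n}.
$$
The law $\bP_{t_i,v}$ on the right does not depend on~$U$.  Taylor's
formula, Fubini's theorem, and the second line of~\eqref{eq:leverage}
therefore give
\begin{equation}\label{eq:taylorU}
  \Bigl|\EE Q_{t_i}(v+U/n)-Q_{t_i}(v)-\frac1{2n^2}\cL Q_{t_i}(v)\Bigr|
  \leq C\sqrt\alpha\,\alpha_i.
\end{equation}

Since $Q_t(v)=\EE Q_0(v+\sqrt t\,g)$, the heat equation
$\partial_tQ_t=\frac12\cL Q_t$ holds.  Wick's formula gives
$3\cL^2Q_t=\EE_g\partial_g^4Q_t$.  A nonnegative quadratic form in a
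Gaussian vector has second moment at most three times its squared
mean.  Thus for $t\geq t_i$,
$$
  n^{-4}|\cL^2Q_t(v)|\leq C\,\EE_{t,v}\EE_gA_{g/n}^2\leq C\alpha_i^2.
$$
Taylor's formula in~$t$ now yields
\begin{equation}\label{eq:taylorg}
  \Bigl|Q_{t_{i+1}}(v)-Q_{t_i}(v)-\frac1{2n^2}\cL Q_{t_i}(v)\Bigr|
  \leq C\alpha_i^2\leq C\sqrt\alpha\,\alpha_i.
\end{equation}

Let $V_i=\frac1n(U_{i+1}+\dots+U_n)$, with $V_n=0$.  Apply
\eqref{eq:taylorU} and~\eqref{eq:taylorg} at $v=V_{i+1}$ to get
$|\EE Q_{t_i}(V_i)-\EE Q_{t_{i+1}}(V_{i+1})|\leq
C\sqrt\alpha\,\alpha_i$.  The sum over $0\leq i<n$ is at most
$C\sqrt\alpha\,k\log n$.  The endpoints $\EE Q_0(V_0)$ and
$Q_{1/n}(0)$ are the expectations of~$\psi$ under the two transcripts.
\end{proof}

\section{Berry--Esseen theorems for Fr\'echet means}\label{s:main}

\noindent
The two theorems and two corollaries of this section are proved in
Section~\ref{s:proof}.

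\begin{theorem}[Berry--Esseen theorem for Fr\'echet means]\label{t:BE}
Fix a Borel probability measure~$\mu$ on a $(d,D)$-domain~$\MM$ and an
integer $n\geq3$.  There is a nonrandom finite set $K_n\subseteq\MM$,
with $\bmu\in K_n$ and $\log|K_n|\leq Cd\log^2n$, that has the
following property.  If $K\supseteq K_n$ is compact with entropy at
most~$H$, then every Gaussian mean~$Y_n$ on~$K$ satisfies
$$
  \cW(\bmu_n,Y_n)\leq CD\,\beta_n,
  \quad\text{where}\quad
  \beta_n=\frac{d^3\log^4n+d^2H\log n}{n}.
$$
In particular, \eqref{eq:main} holds for $K=K_n$, and $K=\MM$ is
allowed whenever $\MM$ has entropy at most~$H$.
\end{theorem}

\begin{theorem}[Accuracy of the tangent field]\label{t:tangent}
In the setting of Theorem~\ref{t:BE}, every tangential Gaussian
mean~$T_n$ on~$K$ satisfies
$$
  \cW(\bmu_n,T_n)\leq
  CD\Bigl(\frac{d\log^2n+H\log n}{n}\Bigr)^{2/3}+CD\,\beta_n.
$$
\end{theorem}

\begin{remark}
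For fixed $\MM$ of finite entropy and $K=\MM$, both bounds are
$o(n^{-1/2})$, and $\log_\bmu$ is Lipschitz.  So if one of
$\sqrt n\log_\bmu\bmu_n$, $\sqrt n\log_\bmu Y_n$, and
$\sqrt n\log_\bmu T_n$ converges in distribution, then all three do,
to the same limit.  The theorems do not assert that a limit exists.
Section~\ref{s:sharp} shows that their powers of~$n$ are optimal; no
such claim is made for the powers of $d$ and~$\log n$.
\end{remark}

\begin{cor}\label{c:cone}
Consider a complete $\CAT(0)$ Euclidean cone of dimension at most~$d$
whose unit ball, viewed as a $(d,2)$-domain, has entropy at most~$H$.
Let $\mu$ be supported within distance~$R$ of the apex, and let $m$
and~$G$ be as in Definition~\ref{d:tangent} at the apex.  Let $V_n$ be
a measurable maximizer of $m+n^{-1/2}G$ on the unit sphere, and let
$\ell_n$ be the point of $[0,R]$ nearest to the maximum value.  Then
$$
  \cW(\bmu_n,\ell_nV_n)\leq CR\,\beta_n.
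$$
On the space of phylogenetic trees with $N$ leaves~\cite{BHV01}, this
distance is at most $CRN^3(\log n)^4/n$.
\end{cor}

\begin{cor}\label{c:moments}
Let $\mu$ be a probability measure on a separable Hadamard space of
dimension at most~$d$, with $\int\dd(o,x)^q\mu(dx)\leq1$ for some
point~$o$ and some $q>2$.  Let $\mu'$ be the image of~$\mu$ under
nearest-point projection onto the closed ball of radius $n^{1/q}$
about~$o$.  If $Y_n'$ is a Gaussian mean of~$\mu'$ on a set~$K$ as in
Theorem~\ref{t:BE}, then
$$
  \cW(\bmu_n,Y_n')\leq Cn^{1/q}\beta_n.
$$
\end{cor}

\section{Proof of the Berry--Esseen theorems}\label{s:proof}

\noindent
Rescale so that $D=1$.  If $d>n$, take $K_n=\{\bmu\}$; both theorems
then hold because $\cW\leq1$.  Assume from now on that $d\leq n$.

\subsection{Cells are nearly flat}

A \emph{weight} is a measurable function
$w\colon\MM\to[\frac12,\frac32]$ with $\int w\,d\mu=1$.  The Fr\'echet
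function of the measure $w\mu$ is
$$
  F_w(p)=F(p)+\bigl(w-1,\Phi(p)\bigr)_\mu,
$$
and it is strongly convex.

\begin{defn}\label{d:cell}
A \emph{cell of size}~$\delta$ is a nonempty closed convex set
$\Delta\subseteq\MM$ on which $F_w$ varies by at most $\delta^2/16$
for some weight~$w$.
\end{defn}

By~\eqref{eq:growth}, a cell of size~$\delta$ has diameter at
most~$\delta$.  The whole space is a cell of size~$4$.  Note also that
$\|\Phi(p)-\Phi(q)\|_\infty\leq2\dd(p,q)$.

\begin{lemma}\label{l:flat}
If $p_0,\dots,p_{d+1}$ lie in a cell~$\Delta$ of size~$\delta$, then
some $\Phi(p_l)$ is within $L^2(\mu)$-distance $(d+2)\delta^{3/2}$ of
the affine hull of the others.
\end{lemma}
\begin{proof}
Let $\Delta_l$ consist of those $q\in\Delta$ for which some
probability vector $(a_i)_{i\neq l}$ satisfies
$$
  \varrho(x):=\sum_{i\neq l}a_if_x(p_i)-f_x(q)\geq0
  \quad\text{for all }x\in\MM.
$$
This set is convex because each $f_x$ is, and it contains $p_i$ for
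every $i\neq l$.  By Lemma~\ref{l:helly}, some point~$q$ lies in all
$d+2$ of the sets~$\Delta_l$.

Fix~$l$ and the corresponding~$\varrho$.  Then
$0\leq\varrho\leq\delta$, and $\int\varrho\,w\,d\mu\leq\delta^2/16$
for the weight~$w$ of the cell.  Since $w\geq\frac12$, it follows that
$\int\varrho^2d\mu\leq\delta^3$.  Centering~$\varrho$ gives
$\sum_{i\neq l}a_i\Phi(p_i)-\Phi(q)$.  So for every~$l$, the point
$\Phi(q)$ is within $\delta^{3/2}$ of the affine hull of
$\{\Phi(p_i)\mid i\neq l\}$.

If the lemma failed, the $\Phi(p_i)$ would span a simplex with all
heights greater than $(d+2)\delta^{3/2}$.  The orthogonal projection
of $\Phi(q)$ onto the affine hull of this simplex would then have all
$d+2$ barycentric coordinates less than $1/(d+2)$.  This is impossible
because they sum to~$1$.
\end{proof}

The next lemma selects a basis by maximizing volume, as in Auerbach's
lemma and the barycentric spanners of~\cite{AK08}.

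\begin{lemma}\label{l:frame}
A cell~$\Delta$ of size~$\delta$ contains points $p_0,\dots,p_k$, with
$0\leq k\leq d$, such that the functions $e_l=\Phi(p_l)-\Phi(p_0)$ for
$1\leq l\leq k$ are linearly independent in $L^2(\mu)$ and have the
following properties.  Let $e_1^*,\dots,e_k^*$ be the dual basis of
their span, and for $p\in\MM$ define $r_p$ by
\begin{equation}\label{eq:expand}
  \Phi(p)-\Phi(p_0)=\sum_{l=1}^k\lambda_l(p)e_l+r_p,
  \quad\text{where }\lambda_l(p)=\bigl(e_l^*,\Phi(p)-\Phi(p_0)\bigr)_\mu.
\end{equation}
\begin{enumerate}
\item For all~$l$, one has $\|e_l\|_\infty\leq2\delta$,
$\|e_l^*\|_2\leq1/(d\delta^{3/2})$, and
$\|e_l^*\|_\infty\leq2/(d\delta^2)$.
\item For $p\in\Delta$, one has $|\lambda_l(p)|\leq2$,
$\|r_p\|_2\leq6d\delta^{3/2}$, and $\|r_p\|_\infty\leq6d\delta$.
\item On~$\MM$, the map $p\mapsto r_p$ is $2$-Lipschitz for
$\|\cdot\|_2$ and $(2+4\delta^{-1/2})$-Lipschitz for
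$\|\cdot\|_\infty$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $\rho=3d\delta^{3/2}\geq(d+2)\delta^{3/2}$.  Define the
\emph{score} of a tuple $(p_0,\dots,p_k)$ in~$\Delta$ to be
$\rho^{-k}$ times the $k$-volume of the parallelepiped spanned by the
vectors $\Phi(p_l)-\Phi(p_0)$; a single point has score~$1$.  The
score is symmetric in the $k+1$ points.  Let $\sigma\in[1,\infty)$ be
its supremum over tuples with $k\leq d$.  By Lemma~\ref{l:flat},
tuples with $k=d+1$ also have score at most~$\sigma$.  Choose a tuple
with $k\leq d$ and score greater than $\sigma/2$.

Deleting $p_l$, for $l\geq1$, multiplies the score by
$\rho\|e_l^*\|_2$.  Adjoining $p\in\Delta$ multiplies it by
$\|r_p\|_2/\rho$.  Replacing $p_l$ by~$p$ multiplies it by at least
$|\lambda_l(p)|$.  Each of these factors is at most~$2$, which gives
the bounds on $\|e_l^*\|_2$, $\|r_p\|_2$, and~$\lambda_l(p)$.  The
supremum norm bounds follow from $\|e_l\|_\infty\leq2\delta$, the
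identity $e_l^*=\sum_j(e_l^*,e_j^*)_\mu e_j$, and~\eqref{eq:expand}.
Finally, $r_p$ is an orthogonal projection of $\Phi(p)-\Phi(p_0)$, so
it is $2$-Lipschitz in~$L^2(\mu)$.
\end{proof}

\subsection{The search tree}\label{b:tree}

Put
$$
  c_0=10^{-4},\qquad
  \delta_j=2^{2-j},\qquad
  s_j=\frac{c_0\delta_j}{4d\sqrt{\log n}}.
$$
Build a rooted tree of depth $\lfloor\log_2n\rfloor$ in which each
node at depth~$j$ carries a cell of size~$\delta_j$ and a point of
that cell, called its \emph{center}.  The root carries~$\MM$, with
center~$\bmu$.

Given a node at depth~$j$ with cell~$\Delta$, fix data as in
Lemma~\ref{l:frame}.  The \emph{queries} of the node are
$h_l=e_l/(2\delta_j)$ for $l\leq k$ and $h_l=0$ for $k<l\leq d$.  They
are centered and bounded by~$1$.  The node has one child for each
$\hat y\in(s_j\ZZ\cap[-2,2])^d$.  To define that child, set
\begin{equation}\label{eq:w}
  w=1+2\delta_j\sum_{l=1}^k\hat y_le_l^*
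\end{equation}
if this function is a weight, and set $w=1$ otherwise.  The center of
the child is the minimizer~$q'$ of $F_w$ on~$\Delta$, and its cell is
$$
  \Delta'=\{p\in\Delta\mid F_w(p)\leq F_w(q')+\delta_j^2/64\},
$$
which is a cell of size~$\delta_{j+1}$.

Since $\delta_j\geq4/n$ and $d\leq n$, a node has at most $n^{Cd}$
children.  The tree therefore has at most $\exp(Cd\log^2n)$ nodes.
Let $K_n$ be the set of all centers.

Now fix $K\supseteq K_n$ of entropy at most~$H$.  Two models are
treated in parallel.  For centered~$h$, put
$$
  u(h)=\frac1n\sum_{i=1}^nh(x_i)\ \ \text{(\emph{empirical model})},
  \qquad
  u(h)=\frac{\GG(h)}{\sqrt n}\ \ \text{(\emph{Gaussian model})}.
$$
Set $F^u(p)=F(p)+u(\Phi(p))$.  This is $F_n$ in the first model and
$F+n^{-1/2}Z$ in the second.  In the Gaussian model, $u(e_l^*)$ and
$u(r_p)$ for $p\in K$ are defined by linearity, using the continuous
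version of~$Z$ on~$K$.

The \emph{search} starts at the root.  At a node of depth~$j$ it reads
$y_l=u(h_l)+s_j\xi_l$ for $l\leq d$, with fresh independent standard
normals~$\xi_l$.  It rounds each $y_l$ to the nearest point $\hat y_l$
of $s_j\ZZ\cap[-2,2]$ and moves to the child~$\hat y$.  Write
$\Delta^{(j)}$ and $q^{(j)}$ for the cell and center reached at
depth~$j$.  The cells $\Delta^{(j)}$ are nested.

With a sufficiently large universal constant~$C_1$, define
$$
  \Lambda=C_1(d\log^2n+H\log n)
  \quad\text{and}\quad
  \delta_*=\frac{d^2\Lambda}{c_0^2n}.
$$
Then $\delta_*\leq C\beta_n$, so both theorems are trivial when
$\delta_*>4$.  Assume $\delta_*\leq4$; in particular
$n\geq10^7d^2\Lambda$.  Let $J$ be the least index with
$\delta_J<\delta_*$.  Then $1\leq J\leq\lfloor\log_2n\rfloor$.

\subsection{Compression and deviation bounds}

The empirical mean need not lie in~$K$, and $\MM$ need not be compact.
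A second use of Helly's theorem takes the place of an entropy bound.
The idea is that of sample compression~\cite{LW86} and of the scenario
approach to convex programs~\cite{CC05}.  Related Carath\'eodory-type
results for barycenters appear in~\cite{BBS26}.

\begin{lemma}\label{l:compress}
Let $\eta=n^{-14}$.  For every sample there are indices
$i_0,\dots,i_d$ and levels $t_0,\dots,t_d\in\eta\ZZ\cap[0,1]$ such
that the minimizer~$\tilde p$ of $\max_l(f_{x_{i_l}}-t_l)$ on~$\MM$
satisfies $\dd(\tilde p,\bmu_n)\leq n^{-6}$.
\end{lemma}
\begin{proof}
The convex sets $\{f_{x_i}\leq f_{x_i}(\bmu_n)-\eta\}$ have no common
point, since $\bmu_n$ minimizes $\sum_if_{x_i}$.  By
Lemma~\ref{l:helly}, the same is true of those indexed by some
$i_0,\dots,i_d$, with repetition allowed.  Let $t_l$ be
$f_{x_{i_l}}(\bmu_n)$ rounded up to a multiple of~$\eta$.  The
strongly convex function $\max_l(f_{x_{i_l}}-t_l)$ exceeds $-2\eta$
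everywhere and is at most~$0$ at~$\bmu_n$.  Hence
$\dd(\tilde p,\bmu_n)^2\leq8\eta$ by~\eqref{eq:growth}.
\end{proof}

\begin{lemma}\label{l:gauss}
Let $\Theta\colon K\to L^2(\mu)$ be $6$-Lipschitz.  In the Gaussian
model, with probability at least $1-e^{-\Lambda/2}$, all functions~$h$
of the form $\Theta(p)$ or $\Theta(p)-\Theta(q)$, for $p,q\in K$,
satisfy
$$
  |u(h)|\leq2\sqrt{\Lambda/n}\,\|h\|_2+n^{-3}.
$$
\end{lemma}
\begin{proof}
Take an $n^{-4}$-net in~$K$ with at most $(4n^4)^H\leq e^{\Lambda/4}$
points.  For each net point and each pair of net points, the bound
without the term $n^{-3}$ fails with probability at most
$2e^{-2\Lambda}$.  Dudley's entropy bound and Gaussian concentration
\cite[Chapters~5 and~13]{BLM13} give
$$
  \sup_{\dd(p,q)\leq n^{-4}}\bigl|\GG(\Theta(p))-\GG(\Theta(q))\bigr|
  \leq Cn^{-4}\sqrt\Lambda
$$
outside an event of probability~$e^{-\Lambda}$.  Passing from the net
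to~$K$ thus costs at most $Cn^{-4}\sqrt{\Lambda/n}$.  This is at most
$n^{-3}$ because $n\geq\Lambda\geq C_1$.
\end{proof}

Call a centered function~$h$ \emph{tame} if
\begin{equation}\label{eq:tame}
  |u(h)|\leq2\sqrt{\Lambda/n}\,\|h\|_2+2(\Lambda/n)\|h\|_\infty+n^{-3}.
\end{equation}
Let $K^u=K_n\cup\{\bmu_n\}$ in the empirical model, and let $K^u=K$ in
the Gaussian model.

\begin{prop}\label{p:good}
In either model, the following \emph{good event} has probability at
least $1-2/n$.  At every node of depth less than~$J$, the functions
$h_l$, $e_l^*$, and $r_p$ for $p\in K^u$ are tame; and all noise
variables used in the first $J$ steps of the search satisfy
$|\xi_l|\leq3\sqrt{\log n}$.
\end{prop}
\begin{proof}
The condition on the noise fails with probability at most
$2dJn^{-9/2}\leq1/n$.

In the Gaussian model, apply the normal tail bound to $h_l$ and
$e_l^*$, and apply Lemma~\ref{l:gauss} to $\Theta(p)=r_p$.  There are
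at most $e^{\Lambda/4}$ nodes, so a union bound finishes this case.

In the empirical model, Bernstein's inequality
\cite[Chapter~2]{BLM13} shows that, for fixed centered~$h$, a sum of
at most $n$ of the variables $h(x_i)$ exceeds
$\sqrt{2n\Lambda}\,\|h\|_2+\frac23\Lambda\|h\|_\infty$ in absolute
value with probability at most $2e^{-\Lambda}$.  This handles $h_l$,
$e_l^*$, and $r_p$ for $p\in K_n$.

Next fix indices and levels as in Lemma~\ref{l:compress}.  The
resulting point~$\tilde p$ is a continuous function of at most $d+1$
samples.  Condition on those samples and apply Bernstein's inequality
to the others, with $h=r_{\tilde p}$.  The omitted terms total at most
$(d+1)\|h\|_\infty\leq\Lambda\|h\|_\infty$.  So outside an event of
probability $2e^{-\Lambda}$, the function $r_{\tilde p}$ satisfies
\eqref{eq:tame} without the term~$n^{-3}$.

There are at most $n^{Cd}$ choices of indices and levels.  Altogether
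at most $\exp(Cd\log^2n)\leq e^{\Lambda/4}$ inequalities have been
imposed, so all of them hold with probability at least $1-1/n$.  On
that event choose $\tilde p$ by Lemma~\ref{l:compress}.
Lemma~\ref{l:frame}(3) gives
$\|r_{\bmu_n}-r_{\tilde p}\|_\infty\leq n^{-5}$ at every node, so
$r_{\bmu_n}$ is tame.
\end{proof}

\subsection{Tracking the minimizer}

\begin{lemma}\label{l:track}
Assume the good event, and let $j<J$.  If
$p\in K^u\cap\Delta^{(j)}$ satisfies
$$
  F^u(p)\leq F^u(q^{(j+1)})+\delta_j^2/128,
$$
then $p\in\Delta^{(j+1)}$.
\end{lemma}
\begin{proof}
Write $\delta=\delta_j$.  Since $\delta\geq\delta_*$, one has
$\sqrt{\Lambda/n}\leq c_0\delta^{1/2}/d$.  Substituting this and the
bounds of Lemma~\ref{l:frame} into~\eqref{eq:tame} gives
$$
  |u(h_l)|\leq1,\qquad
  |u(e_l^*)|\leq\frac{3c_0}{d\delta},\qquad
  |u(r_q)|\leq13c_0\delta^2\ \text{ for }q\in K^u\cap\Delta^{(j)}.
$$
In particular $|y_l|\leq2$, so
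$|\hat y_l-u(h_l)|\leq3s_j\sqrt{\log n}+s_j\leq c_0\delta/d$.  The
errors $\ve_l=2\delta\hat y_l-u(e_l)$ therefore satisfy
$|\ve_l|\leq2c_0\delta^2/d$.

The two sums $\sum_lu(e_l)e_l^*$ and $\sum_lu(e_l^*)e_l$ agree,
because the Gram matrix of the dual basis is symmetric.  So the
function~$w$ in~\eqref{eq:w} satisfies
$$
  \|w-1\|_\infty
  =\Bigl\|\sum_lu(e_l^*)e_l+\sum_l\ve_le_l^*\Bigr\|_\infty
  \leq6c_0+4c_0<\tfrac12.
$$
It has integral~$1$, so it is a weight, and it is the one that defines
$\Delta^{(j+1)}$.

By~\eqref{eq:expand}, every $q\in K^u\cap\Delta^{(j)}$ satisfies
$$
  \bigl|(F^u-F_w)(q)-(F^u-F_w)(p_0)\bigr|
  =\Bigl|u(r_q)-\sum_l\lambda_l(q)\ve_l\Bigr|\leq17c_0\delta^2.
$$
Apply this with $q=p$ and with $q=q^{(j+1)}\in K_n$ to obtain
$$
  F_w(p)-F_w(q^{(j+1)})\leq\delta^2/128+34c_0\delta^2\leq\delta^2/64.
$$
Hence $p\in\Delta^{(j+1)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:BE}]
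The point~$\bmu_n$ minimizes $F^u$ on~$K^u$ in the empirical model,
and $Y_n$ does so in the Gaussian model.  On the good event,
Lemma~\ref{l:track} and induction place this minimizer
in~$\Delta^{(J)}$, whose diameter is less than~$\delta_*$.  Marking
the two models by subscripts,
\begin{equation}\label{eq:ends}
  \EE\,\dd(\bmu_n,q^{(J)}_{\mathrm{emp}})\leq\delta_*+2/n
  \quad\text{and}\quad
  \EE\,\dd(Y_n,q^{(J)}_{\mathrm{Gauss}})\leq\delta_*+2/n.
\end{equation}

List the queries of all nodes as $h^1,\dots,h^N$ and put
$U_i=(h^1(x_i),\dots,h^N(x_i))$.  The vectors $(u(h^a))_{a\leq N}$ in
the two models are the two inputs of Theorem~\ref{t:probe}.  The first
$j+1$ steps of the search form a probe of length $d(j+1)$ with noise
at least~$s_j$.  If $\varphi$ is $1$-Lipschitz, then
$\varphi(q^{(j+1)})-\varphi(q^{(j)})$ is a function of the transcript
of this probe.  Its absolute value is at most~$\delta_j$ for every
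transcript, since both centers lie in~$\Delta^{(j)}$.  As
$q^{(0)}=\bmu$ in both models, summing over $j<J$ gives
$$
  \bigl|\EE\varphi(q^{(J)}_{\mathrm{emp}})
       -\EE\varphi(q^{(J)}_{\mathrm{Gauss}})\bigr|
  \leq C\sum_{j<J}\delta_j\,\frac{(dJ)^{3/2}\log n}{ns_j}
  \leq C\,\frac{d^{5/2}\log^4n}{n}.
$$
Together with~\eqref{eq:ends} and $\delta_*\leq C\beta_n$, this proves
the bound.  For $K=K_n$, take $H=Cd\log^2n$ to get~\eqref{eq:main}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:tangent}]
Work in the Gaussian model, with tangent fields taken at~$\bmu$.  Set
$$
  \Psi(p)=-\tau(\cdot,\log_\bmu p)
  \quad\text{and}\quad
  \Xi(p)=\Phi(p)-\Phi(\bmu)-\Psi(p).
$$
Then $T_n$ minimizes $F+u\circ\Psi$ on~$K$.  By Lemma~\ref{l:basic},
the maps $\Phi$, $\Psi$, and $\Xi$ are $6$-Lipschitz for the supremum
norm.  Moreover, $\Xi(p)$ is obtained by centering the nonnegative
function of~$x$ in Lemma~\ref{l:basic}(3), with $o=\bmu$.  That
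function has integral $F(p)-F(\bmu)+m(\log_\bmu p)$, and
$m(\log_\bmu p)\leq0$ because $\bmu$ minimizes~$F$.  Hence
\begin{equation}\label{eq:L1}
  \|\Xi(p)\|_1\leq2\bigl(F(p)-F(\bmu)\bigr).
\end{equation}

Intersect the good event with the events of Lemma~\ref{l:gauss} for
$\Phi$, $\Psi$, and~$\Xi$.  The intersection has probability at least
$1-C/n$; assume it occurs.  For $p\in\{Y_n,T_n\}$, comparing $p$ with
the competitor $\bmu\in K$ gives
$$
  \tfrac14\dd(p,\bmu)^2\leq F(p)-F(\bmu)
  \leq12\sqrt{\Lambda/n}\,\dd(p,\bmu)+n^{-3}.
$$
Therefore $F(p)-F(\bmu)\leq C\Lambda/n$ for both points.

Suppose that $j<J$ and $T_n\in\Delta^{(j)}$.  Since also
$Y_n\in\Delta^{(j)}$, the inequality
$\|h\|_2^2\leq\|h\|_1\|h\|_\infty$ and~\eqref{eq:L1} give
$\|\Xi(T_n)-\Xi(Y_n)\|_2^2\leq C\delta_j\Lambda/n$.  By minimality
of~$T_n$,
$$
  F^u(T_n)-F^u(Y_n)\leq u\bigl(\Xi(T_n)-\Xi(Y_n)\bigr)
  \leq C\delta_j^{1/2}\Lambda/n+n^{-3}.
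$$
The right side is at most $\delta_j^2/128$ whenever
$\delta_j\geq C_2(\Lambda/n)^{2/3}$, for a universal~$C_2$.  Since
$F^u(Y_n)\leq F^u(q^{(j+1)})$, Lemma~\ref{l:track} then places $T_n$
in~$\Delta^{(j+1)}$.  By induction, $T_n$ and $Y_n$ share a cell of
size at most $\max\{\delta_*,C_2(\Lambda/n)^{2/3}\}$.  Thus
$\EE\,\dd(T_n,Y_n)\leq C(\Lambda/n)^{2/3}+C\beta_n$, and
Theorem~\ref{t:BE} completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:cone}]
Apply Theorem~\ref{t:BE} with $K=\MM$ the ball of radius~$R$ about the
apex~$o$.  On a Euclidean cone,
$f_x(p)=\frac12\|x\|^2+\frac12\|p\|^2-\<x,p\>_o$.  So for a unit
vector~$V$ and $0\leq\ell\leq R$, the value of $F+n^{-1/2}Z$ at
$\ell V$ is
$$
  \tfrac12\ell^2-\ell\bigl(m(V)+n^{-1/2}G(V)\bigr)
$$
up to an additive constant.  Thus $\ell_nV_n$ is a Gaussian mean.
Tree space is a union of at most $(2N)^N$ orthants of dimension at
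most~$2N$, so $H\leq CN\log N$.  The last claim follows when
$N\leq n$ and is trivial otherwise.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:moments}]
Let $R=n^{1/q}$, and let $\bmu_n'$ be the mean of the projected
samples.  On a Hadamard space the mean is $1$-Lipschitz for the
Wasserstein distance \cite[Theorem~6.3]{Stu03}.  Hence
$$
  \EE\,\dd(\bmu_n,\bmu_n')\leq\int(\dd(o,x)-R)_+\,\mu(dx)
  \leq R^{1-q}=R/n.
$$
Now apply Theorem~\ref{t:BE} to~$\mu'$, with $D=2R$.
\end{proof}

\section{Optimality of the exponents}\label{s:sharp}

\begin{example}\label{e:lattice}
Let $K=\MM=[0,1]$, and let $\mu$ be uniform on $\{0,1\}$.  Then
$\bmu_n\in\frac1n\ZZ$, while $Y_n$ is a normal variable of
mean~$\frac12$ and variance $1/(4n)$, clipped to $[0,1]$.  Testing
against the distance to $\frac1n\ZZ$ gives
$\cW(\bmu_n,Y_n)\geq1/(Cn)$.  The same argument applies to the measure
on~$\RR$ with mass $1/n$ at $n^{1/q}$ and the rest at~$0$, with $K$
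the whole ball, and gives the lower bound $n^{1/q}/(Cn)$.  So
Theorem~\ref{t:BE} and Corollary~\ref{c:moments} have the best
possible powers of~$n$.
\end{example}

The next construction puts a singularity at distance $n^{-1/2}$ from
the mean.  The empirical mean can cross it, and the tangent field at
the population mean does not record what happens on the other side.

\begin{prop}\label{p:sharp}
For each sufficiently large~$n$ there are a compact $\CAT(0)$ space
$\MM$ of dimension~$3$, diameter at most~$3$, and entropy at most~$C$,
and a measure~$\mu$ on four of its points, such that every tangential
Gaussian mean on~$\MM$ satisfies
$$
  \cW(\bmu_n,T_n)\geq n^{-2/3}/C.
$$
\end{prop}
\begin{proof}
Put $s=n^{-1/6}$, $c=\sqrt{1-s^2}$, and $t=s^3=n^{-1/2}$.  Glue a
half-plane to~$\RR^2$ along each of the lines
$L_\pm=\{cp_2=\pm sp_1\}$.  The resulting space~$P$ is $\CAT(0)$
\cite[Theorem~II.11.1]{BH99}.  Let $\MM$ be the product of $[-1,1]$
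with the closed unit ball about the origin of~$P$.  It has the stated
dimension, diameter, and entropy.

Let $a_\pm$ be the point of the half-plane on~$L_\pm$ at height~$1$
above the origin, and let $b_\pm=(\pm1,0)\in\RR^2$.  Give $\mu$ mass
$s^2/2$ at each of $(a_\pm,\pm1)$ and mass $(1-s^2)/2\pm t$ at
$(b_\pm,0)$.

Consider any probability measure on these four points, with masses
$w_\pm$ at $(a_\pm,\pm1)$ and $v_\pm$ at $(b_\pm,0)$.  Write
$z=v_+-v_-$, $\eta=w_+-w_-$, and $\omega=w_++w_-$.  Its Fr\'echet
function is the sum of a function on~$P$ and a function on the
interval.  Unfolding the half-planes shows that on
$\RR^2\times[-1,1]$ it equals
$$
  \tfrac12(p_1^2+p_2^2+p_3^2)-zp_1-\eta p_3
  +w_+|cp_2-sp_1|+w_-|cp_2+sp_1|
$$
up to a constant.  Let $\sigma$ be the sign of~$z$.  If
$c^2|\eta|<s(|z|-\omega s)$, then this function has the critical point
\begin{equation}\label{eq:explicit}
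  (z-\sigma\omega s,\ \sigma c\eta,\ \eta)
\end{equation}
over the region $\{c|p_2|<s|p_1|\}$.  That region is open in~$P$, so
by convexity \eqref{eq:explicit} is the Fr\'echet mean.  In particular
$\bmu=(t,0,0)$.

The tangent cone at~$\bmu$ is~$\RR^3$.  Write
$\log_\bmu=(\ell_1,\ell_2,\ell_3)$; this map is $1$-Lipschitz.  By
unfolding, $\log_\bmu(a_\pm,\pm1)=(-s-t,\pm c,\pm1)$, so
$\ell_2=c\ell_3$ on the support of~$\mu$.  Hence $G(V)=N\cdot V$ for a
Gaussian vector~$N$ with $N_2=cN_3\neq0$ almost surely.  The
reflection of~$P$ that negates~$p_2$ and exchanges the half-planes
preserves~$F$, and it changes the sign of~$\ell_2$ only.  The
reflection of $[-1,1]$ also preserves~$F$, and it changes the sign
of~$\ell_3$ only.  Comparing $T_n$ with its two reflections gives
$N_2\ell_2(T_n)\geq0$ and $N_3\ell_3(T_n)\geq0$.  Consequently the
$1$-Lipschitz function
$$
  \varphi(p)=\text{the distance from }(\ell_2(p),\ell_3(p))
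  \text{ to }\{(a,b)\in\RR^2\mid ab\geq0\}
$$
vanishes at~$T_n$ almost surely.

For the empirical measure, the Lindeberg--Feller theorem shows that
$(z/t,\,\eta/(ts),\,\omega/s^2)$ converges in law to
$(2+\xi,\,\xi',\,1)$, with $\xi$ and $\xi'$ independent standard
normals.  So for large~$n$ the event
$$
  z<-4t,\qquad ts<|\eta|<2ts,\qquad\omega<2s^2
$$
has probability at least~$1/C$.  On this event \eqref{eq:explicit}
applies with $\sigma=-1$, and
$\varphi(\bmu_n)=c|\eta|>cts=cn^{-2/3}$.  Thus
$\EE\varphi(\bmu_n)-\EE\varphi(T_n)\geq n^{-2/3}/C$.
\end{proof}

The last example shows that the entropy of~$K$ cannot be omitted from
Theorem~\ref{t:BE}, and that the empirical tangent field as a whole
admits no Gaussian approximation with bounds depending only on the
dimension.

\begin{example}\label{e:bipartite}
Join each $i\in\{1,\dots,N\}$ to each subset $A\ni i$ by an edge of
length~$\pi/2$.  This bipartite graph has no cycle shorter
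than~$2\pi$, so the Euclidean cone over it is a two-dimensional
$\CAT(0)$ space \cite[Theorem~II.3.14]{BH99}.  Let $\MM$ be its unit
ball, and let $\mu$ be uniform on the unit vectors $1,\dots,N$.  Any
two of these make angle~$\pi$, so the apex is the mean of any two or
more of them taken with equal masses.  Fix~$n$ and let $N\to\infty$.
The samples are distinct, and hence $\bmu_n$ is the apex, with
probability tending to~$1$.

On the other hand, $\<i,A\>$ equals $0$ if $i\in A$ and $-1$
otherwise.  So $G(A)=N^{-1/2}\sum_{i\in A}(\xi_i-\bar\xi)$, where the
$\xi_i$ are independent standard normals with average~$\bar\xi$.  The
maximum of~$G$ tends to infinity in probability, whereas the empirical
tangent field $n^{-1/2}\sum_i\tau(x_i,\cdot)$ is bounded by $2\sqrt n$
on the unit sphere.  By the formula in the proof of
Corollary~\ref{c:cone}, a Gaussian mean on all of~$\MM$ lies on the
unit sphere with probability tending to~$1$.  The Gaussian means
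on~$K_n$ nevertheless satisfy~\eqref{eq:main} with $d=2$, uniformly
in~$N$.
\end{example}

\end{document}
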